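\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cls}[1]{\texttt{#1}}
\newcommand{\AMC}{\mathbf{A}}
\newcommand{\V}{\mathcal{V}}

\title{Algebraic Model Counting by Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic model counting (AMC) adds up the weights of the models of a
propositional theory in a commutative semiring. Kimmig, Van den Broeck and
De Raedt proved that evaluating a smooth, deterministic and decomposable
circuit yields this sum, taken over the variables of the circuit, and that
each of the three properties can be traded for a condition on the semiring
and the labels. We give one short proof of all eight resulting cases. The
value of the circuit is linear in the two labels of each variable, so Boole's
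expansion reduces the claim to evaluation on truth assignments. Each trade
then takes a single identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common route to probabilistic inference is to compile a propositional theory
into a circuit and to read its disjunctions as sums and its conjunctions as
products. \citet{Kimmig12} showed that this works in every commutative
semiring. Their main result (Theorems~2--7, collected in their Table~2) says
that a smooth, deterministic and decomposable circuit evaluates to the
\emph{algebraic model count} over its variables, and gives algebraic
conditions under which any of these three properties may be dropped. Their
proof follows the models of every subcircuit up to the root. A second line of
work views circuits over the reals as multilinear functions of their inputs
\citep{Darwiche03,Martens14,Broadrick24}. We use this view to simplify the
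proof of the semiring result.

Our contribution is a proof of the whole classification that never computes
the model count of a proper subcircuit. We vary the labels $x$ and $y$ of one
variable and its negation, and observe that the value of the circuit has the
form $ax+by$. It is therefore enough to check labelings that are truth
assignments. The algebraic conditions enter through three identities:
\begin{align*}
c&=cx+cy &&\text{if } x+y=1,\\
(ax+by)(a'x+b'y)&=aa'x+bb'y &&\text{if } x^2=x,\ y^2=y,\ xy=0,\\
1+\dots+1&=1 &&\text{if addition is idempotent.}
\end{align*}
They replace smoothness, decomposability and determinism, in that order. The
proof relies on no earlier result.

Section~\ref{sec:amc} defines the task and reviews existing proofs.
Section~\ref{sec:kc} gives the new proof and compares it with them, and
Section~\ref{sec:concl} concludes.

\section{Algebraic Model Counting}\label{sec:amc}

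The setting is that of \citet{Kimmig12}, except that we write $+,\cdot,0,1$
for their $\oplus,\otimes,e^\oplus,e^\otimes$.

\begin{definition}[Commutative Semiring]
A \emph{commutative semiring} consists of two commutative monoids
$(\mathcal{A},+,0)$ and $(\mathcal{A},\cdot,1)$ on the same set, such that
$a(b+c)=ab+ac$ and $0a=0$ for all $a,b,c\in\mathcal{A}$.
\end{definition}

Throughout, $\mathcal{A}$ is a commutative semiring and $T$ is a propositional
theory over a finite set of variables $\V$. An \emph{interpretation} is a set
of literals containing exactly one of $v,\neg v$ for each $v\in\V$. A
\emph{labeling} $\alpha$ maps literals to elements of $\mathcal{A}$, and we
call $(\alpha(v),\alpha(\neg v))$ the \emph{pair} of~$v$.

\begin{definition}[Algebraic Model Count]
The \emph{algebraic model count} of $T$ under $\alpha$ is
\begin{equation}\label{eq:amc}
\AMC(T)=\sum_{I\models T}\ \prod_{l\in I}\alpha(l),
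\end{equation}
where $I$ ranges over the interpretations that satisfy $T$.
\end{definition}

For example, over the natural numbers with all labels $1$, this is the number
of models. Over the nonnegative reals with pairs $(p_v,1-p_v)$, it is the
probability of $T$ when the variables are independent.

Parts of the classification have been proved again in related frameworks.
\citet{Friesen16} sum a decomposable function over a semiring by pushing the
summation down to the leaves. \citet{Wang24} recover the two smooth and
decomposable cases by composing three circuit operations: a mapping, a product
and an aggregation. \citet{Bryant25} treat deterministic and decomposable
circuits, with negation, over rings when each pair sums to~$1$. Over the
nonnegative reals, \citet{Choi17} analyze smooth and decomposable circuits
through their complete subcircuits.

The work closest to our argument is that of \citet{Martens14}. They identify
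smooth and decomposable sum-product networks with monotone syntactically
set-multilinear circuits, and relate set-multilinearity to correct
marginalization. Their identification is the real-valued form of point~1 in
the proof of Theorem~\ref{th:sd} below. Point~2 is the expansion of
\citet{Boole54}, also known as Shannon expansion, and its outcome is the
network polynomial of \citet{Darwiche03}. The first two identities of
Section~\ref{sec:intro} are classical rules for calculating with such
expansions. What we add is the observation that these ingredients prove all
eight cases together, over any commutative semiring.

\section{AMC using Linearity}\label{sec:kc}

We use the circuit classes of \citet{Darwiche02}.

\begin{definition}[\cls{NNF}]
An \cls{NNF} circuit is a finite rooted directed acyclic graph whose leaves
carry $\top$, $\bot$ or a literal over $\V$, and whose other nodes carry
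$\vee$ or $\wedge$. A node \emph{mentions} $v$ if $v$ or $\neg v$ occurs at or
below it. The circuit \emph{represents} $T$ if its root and $T$ are satisfied
by the same interpretations.
\end{definition}

\begin{definition}[Smoothness, Determinism, Decomposability]
A circuit is
\begin{itemize}
\item \emph{smooth} (\cls{s}) if the children of each disjunction all mention
the same variables;
\item \emph{deterministic} (\cls{d}) if no interpretation satisfies two
children of a disjunction;
\item \emph{decomposable} (\cls{D}) if no variable is mentioned by two
children of a conjunction.
\end{itemize}
\end{definition}
The prefix of a class name lists the properties required. Thus \cls{sd-DNNF}
requires all three.

\begin{definition}[Evaluation and Soundness]
Under a labeling $\alpha$, the leaves $\top$, $\bot$ and $l$ have the
\emph{values} $1$, $0$ and $\alpha(l)$. The value of a disjunction is the sum
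of the values of its children, and that of a conjunction is their product. We
write $N(\alpha)$ for the value of the root of a circuit $N$. If $N$
represents $T$, its evaluation is \emph{sound} if $N(\alpha)=\AMC(T)$.
\end{definition}

Table~\ref{tab:cases} lists the eight cases to be proved. Its conditions are
defined in Section~\ref{sec:other}.

\begin{table}[t]
\centering
\small
\begin{tabular}{l|l||c|c}
addition & labeling & any multiplication & idempotent multiplication,\\
 & & & consistency-preserving labeling\\\hline\hline
any & any & \cls{sd-DNNF} (2) & \cls{sd-NNF} (6)\\
idempotent & any & \cls{s-DNNF} (3) & \cls{s-NNF} (7)\\
any & neutral & \cls{d-DNNF} (4) & \cls{d-NNF} (7)\\
idempotent & neutral & \cls{DNNF} (5) & \cls{NNF} (7)
\end{tabular}
\caption{Classes on which evaluation is sound, with the theorem numbers of
\citet{Kimmig12}. In the first two rows, $\V$ is the set of variables that the
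circuit mentions.}
\label{tab:cases}
\end{table}

\subsection{\cls{sd-DNNF} Evaluation}

We begin with the case that puts no condition on the semiring or the labels.

\begin{theorem}[\cls{sd-DNNF} Evaluation]\label{th:sd}
Let $N$ be an \cls{sd-DNNF} circuit that represents $T$ and mentions every
variable in $\V$. Then $N(\alpha)=\AMC(T)$ for every labeling~$\alpha$.
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item \emph{Linearity.} Let the pair $(x,y)$ of one variable $v$ vary, and fix
all other pairs. Call a node \emph{linear} if its value is $ax+by$ for some
constants $a,b\in\mathcal{A}$. A node that does not mention $v$ has constant
value. A node that mentions $v$ is linear, by induction from the leaves:
\begin{enumerate}
\item A leaf has value $x$ or $y$.
\item At a disjunction, all children mention $v$ by smoothness, and a sum of
linear functions is linear.
\item At a conjunction, exactly one child mentions $v$ by decomposability, and
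a constant multiple of a linear function is linear.
\end{enumerate}
The root mentions $v$, so it is linear.

\item \emph{Expansion.} The coefficients $a$ and $b$ of the root are its
values at $(1,0)$ and $(0,1)$. Hence, for every labeling $\alpha$ and every
variable $v$,
\[
N(\alpha)=\alpha(v)\,N(\alpha|v)+\alpha(\neg v)\,N(\alpha|\neg v),
\]
where $\alpha|l$ is $\alpha$ with the literal $l$ relabeled $1$ and its
complement relabeled~$0$. Expanding on each variable in turn gives
\begin{equation}\label{eq:exp}
N(\alpha)=\sum_{I}N(\chi_I)\prod_{l\in I}\alpha(l),
\end{equation}
where $I$ ranges over all interpretations, and $\chi_I$ labels the literals in
$I$ with $1$ and all others with $0$.

\item \emph{Truth values.} Under $\chi_I$, a node has value $1$ if $I$
satisfies it and value $0$ otherwise. This holds at the leaves and passes from
children to a conjunction. It passes to a disjunction because, by determinism,
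$I$ satisfies at most one child. So $N(\chi_I)$ is $1$ if $I\models T$ and $0$
otherwise, which turns the sum in~\eqref{eq:exp} into the sum
in~\eqref{eq:amc}.\qedhere
\end{enumerate}
\end{proof}

The requirement that $N$ mention every variable is also the convention of
\citet{Kimmig12}, whose proof counts over the variables of the circuit. It
cannot be omitted: over $\V=\{v\}$, the circuit $\top$ has value $1$ but count
$\alpha(v)+\alpha(\neg v)$.

\subsection{Evaluation on the Other Circuit Classes}\label{sec:other}

Small examples show what is needed when a property is missing. Let $v$ be the
only variable, with pair $(x,y)$. The circuit $\top\vee(v\wedge\bot)$ lacks
only smoothness; it has value $1$ and count $x+y$. The circuits $v\wedge v$,
$\neg v\wedge\neg v$ and $v\wedge\neg v$ lack only decomposability; they have
values $x^2$, $y^2$, $xy$ and counts $x$, $y$, $0$. Finally, over the empty
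set of variables, $\top\vee\top$ lacks only determinism; it has value $1+1$
and count~$1$. The conditions of \citet{Kimmig12} remove these discrepancies.

\begin{definition}[Idempotent, Neutral, Consistency-Preserving]
Addition is \emph{idempotent} if $a+a=a$ for all $a\in\mathcal{A}$, and
multiplication is \emph{idempotent} if $a^2=a$ for all $a\in\mathcal{A}$. A
labeling is \emph{neutral} if each of its pairs $(x,y)$ satisfies $x+y=1$, and
\emph{consistency-preserving} if each satisfies $xy=0$.
\end{definition}

\begin{theorem}[\cls{NNF} Evaluation]\label{th:all}
Let $N$ be an \cls{NNF} circuit that represents $T$, and let $\alpha$ be a
labeling. Then $N(\alpha)=\AMC(T)$, provided that all of the following hold:
\begin{enumerate}
\item[(i)] $N$ is smooth and mentions every variable in $\V$, or $\alpha$ is
neutral;
\item[(ii)] $N$ is decomposable, or multiplication is idempotent and $\alpha$
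is consistency-preserving;
\item[(iii)] $N$ is deterministic, or addition is idempotent.
\end{enumerate}
\end{theorem}

\begin{proof}
We repeat the proof of Theorem~\ref{th:sd} with a restricted range of pairs.
If $\alpha$ is neutral, allow only pairs with $x+y=1$. If $\alpha$ is
consistency-preserving, allow only pairs with $xy=0$. A node is now called
linear if its value is $ax+by$ for all allowed $(x,y)$. The pairs of $\alpha$
are allowed, and so are $(1,0)$ and $(0,1)$. Point~2 meets no other pairs, so
it needs no change. In points~1 and~3, each missing property is replaced as
follows.
\begin{enumerate}
\item[(i)] If $N$ is not smooth or misses a variable, then allowed pairs have
$x+y=1$, and every constant $c$ satisfies
\[
c=cx+cy.
\]
So nodes that do not mention $v$ are linear too. This is all that point~1(b)
and the conclusion about the root require.

\item[(ii)] If $N$ is not decomposable, then allowed pairs have $x^2=x$,
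$y^2=y$ and $xy=0$, and therefore
\[
(ax+by)(a'x+b'y)=aa'x+bb'y.
\]
So in point~1(c), the product of the one or more children that mention $v$ is
linear. The other children contribute a constant factor, as before.

\item[(iii)] If $N$ is not deterministic, then addition is idempotent, and
\[
1+\dots+1=1
\]
for any positive number of terms. So in point~3, a disjunction with several
satisfied children still has value $1$.\qedhere
\end{enumerate}
\end{proof}

The eight ways of choosing an alternative in each of (i), (ii) and (iii) are
the eight entries of Table~\ref{tab:cases}.

\subsection{Discussion}

The proof differs from the earlier ones in what its induction keeps track of,
and it uses slightly less than the classification assumes.

First, the induction of \citet{Kimmig12} asserts that each node computes a sum
over its own models on its own set of variables. Every step must therefore
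relate sets of models over different sets of variables. At a disjunction, the
models of the children are extended by the missing variables, and their
overlap is accounted for. At a conjunction, pairs of models are matched with
models of the parent, repeated literals are merged, and contradictory pairs
are discarded. None of these operations occurs above. Point~1 concerns a
single variable and does not refer to satisfaction, and point~3 concerns a
single interpretation and does not refer to weights. Nor do we need complete
subcircuits, a smoothing transformation or a reduction to binary nodes. For
\cls{sd-DNNF} alone, the usual induction is about as short as ours. The saving
in length is in the full classification, where the other seven cases cost
three identities. The later proofs reviewed in Section~\ref{sec:amc} assume
decomposability, and so do not cover the right column of
Table~\ref{tab:cases}.

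Second, idempotence of multiplication is used only to obtain $x^2=x$ and
$y^2=y$ for allowed pairs. If $x+y=1$ and $xy=0$, these equations hold
already, because $x=x(x+y)=x^2$ and likewise for $y$. In the \cls{d-NNF} and
\cls{NNF} entries, the assumption that multiplication is idempotent can
therefore be dropped, with the other assumptions kept.

\section{Conclusions and Future Work}\label{sec:concl}

We have derived the soundness classification of \citet{Kimmig12} from two
facts. Conditions (i) and (ii) of Theorem~\ref{th:all} make evaluation linear
in the pair of each variable, and condition (iii) makes it correct on truth
assignments. Boole's expansion then gives the algebraic model count.

It would be interesting to know whether a one-variable argument also shortens
the analysis of nested counting problems over two semirings, such as those
studied by \citet{Wang24}. There the map between the semirings need not be
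additive, so linearity does not carry over directly.

\end{document}
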